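# ELLIPSOIDAL PLASTIC ZONES AT INTERIOR FIRST YIELD IN ONE-TIME-STEP PROBLEMS OF ELASTOPLASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the shape of the elastoplastic interface at the moment it appears. A smooth three-dimensional von Mises body, whose Dirichlet and Neumann boundaries do not touch, is loaded in one time step by smooth data to $1+\delta$ times its elastic limit. The elastic equivalent stress is assumed to have a single, interior, nondegenerate maximum point. We allow any linear isotropic hardening, and also perfect plasticity if the stress deviator at that point is not a pure shear. For small $\delta$ we prove that the plastic zone is strictly convex and grows with the load. Magnified by $\delta^{-1/2}$, its boundary converges in every $C^m$ to an ellipsoid, which is obtained by minimizing an explicit strictly convex function of a $3\times3$ matrix. This ellipsoid either equals the one predicted by the elastic trial stress, or crosses it and has smaller volume. For positive hardening we also find the limiting error reduction of the first slant Newton step, and show that subdividing the load into arbitrarily many steps changes the residual stress only by a relative amount $O(\delta)$.

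**Key words.** plasticity, elastoplastic interface, first yield, free boundary, Eshelby inclusion, slanting functions

**AMS subject classifications.** 74C05, 35R35, 74G10, 74G40, 49M15

## 1. Introduction

One implicit time step of small strain elastoplasticity is a convex minimization problem for the displacement and the plastic strain. Gruber and Valdman [11] eliminate the plastic strain and solve the remaining problem by a slant Newton method. Their reduced energy is that of linear elasticity as long as the trial stress is admissible, and they trace the loss of its second derivative to the elastoplastic interface. This leads to the question studied here: what does that interface look like when it first appears, and does the elastic trial stress predict it correctly?

The interface is well understood in some two-dimensional problems. Galin [10] found an elliptic interface around a circular hole in plane strain, and there is a free boundary theory for the scalar torsion problem [4]. For the three-dimensional system, the regularity results known to us concern Sobolev regularity of the stress or partial regularity of the solution [3, 9, 2]. They do not describe the shape of the plastic zone or show that its boundary is a surface.

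Our main result, Theorem 4.5, gives such a description when a smooth body first yields at a single, interior, nondegenerate maximum point of the equivalent stress. We place this point at the origin and let $n$ be the normalized stress deviator there. If there is hardening, or if $\det n\ne0$, the plastic strain at the load factor $1+\delta$ is

$$p(x)=\kappa\,(\delta-x\cdot B^{-1}x)_+\,n+O(\delta^{3/2}).$$

The matrix $B$ and the number $\kappa$ are given in §3. The interface is a strictly convex surface with an expansion in powers of $\sqrt\delta$. The problem remains nonlinear and nonlocal as $\delta\to0$, because the stress caused by the plastic strain has the same order as the excess of the trial stress over the yield limit.

The ellipsoid comes from an obstacle problem for a singular integral operator, which we solve with known ideas. Eshelby [7] observed that polynomial eigenstrains in an ellipsoid produce polynomial stresses inside it. Eberlein, Giovanazzi and O'Dell [6] found parabolic profiles for an operator of the same order in the theory of dipolar condensates. Ellipsoid laws for anisotropic Riesz energies are proved in [5, 13, 8]. In particular, our formula (3.7) is the endpoint $s=d=3$ of the representation in [8, (2.30)], and determining an ellipsoid by a minimization over matrices follows [13].

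The new part is the connection with elastoplasticity and the passage from the limit problem to the exact free boundary. We apply the implicit function theorem in coordinates that move with the interface. No derivative is lost, because the plastic strain vanishes on the interface. The operator to be inverted is the limit of the slant Newton operator of [11].

Under the same assumptions, §5 draws three conclusions for computations.

(i) The true ellipsoid never has larger volume than the one predicted by the elastic trial stress. Unless the two coincide, neither contains the other.

(ii) With hardening, the error reduction factor of the first slant Newton step from the elastic solution tends to zero with $\delta$ if and only if the two ellipsoids coincide.

(iii) With hardening, one time step reproduces the residual stress of any subdivision of the proportional loading up to a relative error $O(\delta)$.

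An example in §6 shows that the assumptions can hold without body forces and that the ellipsoids can differ. For pure shear without hardening we obtain only the asymptotics of the stress (Theorem 4.6). First yield on the boundary, as in the perforated plate of [11], is not treated.

## 2. Mathematical Modeling

Let $\Omega\subset\mathbb R^3$ be a bounded connected domain with $C^\infty$ boundary. Let $\Gamma_D$ be a nonempty union of components of $\partial\Omega$, and let $\Gamma_N=\partial\Omega\setminus\Gamma_D$. The body force $f$ on $\overline\Omega$, the traction $g$ on $\Gamma_N$ and the displacement $u_D$ on $\Gamma_D$ are of class $C^\infty$. We put

$$V_0=\{v\in H^1(\Omega)^3: v=0\text{ on }\Gamma_D\},\qquad Q=L_2(\Omega)^{3\times3}_{\rm sym},\qquad l(v)=\int_\Omega f\cdot v\,dx+\int_{\Gamma_N}g\cdot v\,ds.$$

The Frobenius product and norm are written $e:e'$ and $|e|$, and $\varepsilon(v)$ is the symmetric gradient. Hooke's law is $\mathbb Ce=2\mu e+\lambda(\operatorname{tr}e)I$ with constants $\lambda,\mu>0$. On a nonsymmetric matrix, $\mathbb C$ acts through the symmetric part. We write $\|q\|_{\mathbb C}^2=\int\mathbb Cq:q\,dx$. From the yield stress $\sigma_y>0$ and the modulus of hardening $H\ge0$ we form

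$$h=\sigma_y^2H^2,\qquad \xi=\frac{2\mu}{2\mu+h}\in\,]0,1].$$

**PROBLEM 2.1** (One time step from the virgin state). *Given a load factor $t\ge0$, find a minimizer $(u,p)$ of*

$$\bar J(v,q)=\frac12\|\varepsilon(v)-q\|_{\mathbb C}^2+\int_\Omega\Big(\sigma_y|q|+\frac h2|q|^2\Big)dx-t\,l(v)$$

*among all $v\in H^1(\Omega)^3$ with $v=tu_D$ on $\Gamma_D$ and all trace-free $q\in Q$.*

For $H>0$ this is [11, Problem 2.3] with zero initial values, and it has a unique solution. Minimization in $q$ gives $p=\tilde p(\varepsilon(u))$, where

$$\tilde p(e)=\frac{(|\operatorname{dev}\mathbb Ce|-\sigma_y)_+}{2\mu+h}\,\frac{\operatorname{dev}e}{|\operatorname{dev}e|}.\tag{2.1}$$

The plastic strains constructed below are continuous. The plastic zone and the interface are then $\Omega^p(t)=\{p\ne0\}$ and $\Gamma^{ep}(t)=\partial\Omega^p(t)$.

For our purpose it is convenient to eliminate the displacement. Let $u^{el}$ be the purely elastic solution for $t=1$, and let $\sigma^{el}=\mathbb C\varepsilon(u^{el})$. Both are smooth on $\overline\Omega$. Let $\mathcal P$ be the $\mathbb C$-orthogonal projection of $Q$ onto $\varepsilon(V_0)$, and put $\mathcal Mq=\mathbb C(q-\mathcal Pq)$. By convexity, an admissible pair $(u,p)$ with stress $\sigma=\mathbb C(\varepsilon(u)-p)$ solves Problem 2.1 if and only if

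$$\varepsilon(u)=t\,\varepsilon(u^{el})+\mathcal Pp,\qquad\text{that is,}\qquad\sigma=t\sigma^{el}-\mathcal Mp,\tag{2.2}$$

and, almost everywhere,

$$|\operatorname{dev}\sigma|\le\sigma_y+h|p|,\qquad \sigma:p=(\sigma_y+h|p|)\,|p|.\tag{2.3}$$

We call $\sigma-t\sigma^{el}$ the residual stress.

**ASSUMPTION 2.2.** *The function $\Sigma=|\operatorname{dev}\sigma^{el}|$ attains its maximum over $\overline\Omega$ at exactly one point. This point lies in $\Omega$, and the Hessian of $\Sigma$ there is negative definite.*

This assumption is in force throughout. Interior first yield is familiar from contact mechanics [12]. We move the maximum point to the origin and scale the data so that yielding starts at $t=1$. Then

$$\Sigma(x)=\sigma_y\big(1-x\cdot Ax+O(|x|^3)\big)\tag{2.4}$$

with a symmetric positive definite matrix $A$. Near the origin we define

$$N^{el}=\operatorname{dev}\sigma^{el}/\Sigma,\qquad n=N^{el}(0).\tag{2.5}$$

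Thus $|n|=1$ and $\operatorname{tr}n=0$, and $n$ is a pure shear exactly when $\det n=0$. The main theorem requires

$$H>0\quad\text{or}\quad\det n\ne0.\tag{2.6}$$

Let $\dot H^1$ be the space of $w\in L_6(\mathbb R^3)^3$ with $\nabla w\in L_2$. The whole space versions of $\mathcal P$ and $\mathcal M$ are $\mathcal P_0q=\varepsilon(w)$ and $\mathcal M_0q=\mathbb C(q-\varepsilon(w))$, where $w\in\dot H^1$ solves $\operatorname{div}\mathbb C(\varepsilon(w)-q)=0$. They are Fourier multipliers whose symbols are even, homogeneous of degree zero, and smooth away from the origin. Hence they commute with dilations and derivatives, and their kernels are $O(|x-x'|^{-3})$ off the diagonal. Their arguments are always extended by zero.

**LEMMA 2.3.** *Let $\Omega_0$ be a ball around the origin with $\overline{\Omega}_0\subset\Omega$. There is a tensor-valued kernel $K\in C^\infty(\overline\Omega\times\overline\Omega_0)$ such that every $q\in Q$ vanishing outside $\Omega_0$ satisfies*

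$$\mathcal Mq(x)=\mathcal M_0q(x)+\int K(x,x')\,q(x')\,dx'.\tag{2.7}$$

*Proof.* The whole space displacement is $w=G*q$, where $G$ consists of first derivatives of Kelvin's matrix. To meet the boundary conditions we add a solution of the homogeneous Lamé system that cancels $w$ on $\Gamma_D$ and its traction on $\Gamma_N$. This correction is a superposition of the corrections of the fields $G(\cdot-x')$, whose boundary data are smooth on $\partial\Omega\times\overline\Omega_0$. Since $\Gamma_D$ and $\Gamma_N$ do not touch, elliptic regularity shows that these corrections are smooth on $\overline\Omega\times\overline\Omega_0$. ∎

## 3. Derivation and Solution of the Limit Problem

We write

$$t=1+\delta,\qquad \ell=\sqrt\delta,\qquad x=\ell y.$$

By (2.4), the rescaled yield function of the elastic trial stress, $\ell^{-2}(t\Sigma(\ell y)-\sigma_y)$, converges locally uniformly to

$$\varphi(y)=\sigma_y(1-y\cdot Ay).$$

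Inserting $p(x)=\ell^2\rho(y)n$ into (2.2) and (2.3), and keeping the leading terms, suggests the problem

$$\rho\ge0,\qquad \mathcal A\rho\ge\varphi,\qquad \rho\,(\mathcal A\rho-\varphi)=0\quad\text{in }\mathbb R^3,\tag{3.1}$$

where $\mathcal A\zeta:=h\zeta+n:\mathcal M_0(\zeta n)$. We solve (3.1) here and justify it in §4. Below, $d\omega$ is the surface measure on $S^2$ normalized to total mass one, and functions on $S^2$ are extended homogeneously of degree zero.

**LEMMA 3.1.** *The symbol of $\mathcal A$ is*

$$a(\omega)=h+2\mu\big(1-2|n\omega|^2+\theta\,(\omega\cdot n\omega)^2\big),\qquad \theta=\frac{2(\lambda+\mu)}{\lambda+2\mu}\in\,]1,2[.\tag{3.2}$$

*For every $\omega_0\in S^2$ we have $a(\omega)\ge c|\omega-\omega_0|^2$ near $\omega_0$, with some $c>0$. If (2.6) holds, then $a_{\min}:=\min_{S^2}a>0$, and there is $c>0$ with*

$$\int_{\mathbb R^3}\Big(\mathbb C\varepsilon(w):\varepsilon(w)-2\mu\xi\,(n:\varepsilon(w))^2\Big)dy\ge c\,\|\nabla w\|_{L_2}^2\qquad\forall\,w\in\dot H^1.\tag{3.3}$$

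*Proof.* Let $b\odot\omega$ be the symmetric part of $b\otimes\omega$. Since $\mathcal P_0$ is an orthogonal projection,

$$a(\omega)-h=\min_{b\in\mathbb R^3}\mathbb C(n-b\odot\omega):(n-b\odot\omega)=\min_{b\in\mathbb R^3}\Big(2\mu-4\mu\,b\cdot n\omega+\mu|b|^2+(\lambda+\mu)(b\cdot\omega)^2\Big).$$

Minimizing separately over the components of $b$ parallel and orthogonal to $\omega$ gives (3.2). As $\det(b\odot\omega)=0$, condition (2.6) implies $a>0$.

If (2.6) fails, then $h=0$ and $n=\sqrt2\,e_1\odot e_2$ in a suitable orthonormal basis. Hence $a=2\mu(\omega_3^2+2\theta\omega_1^2\omega_2^2)$. This function vanishes only at $\pm e_1$ and $\pm e_2$, and these zeros are nondegenerate.

The integrand in (3.3) is the quadratic form

$$e\mapsto\lambda(\operatorname{tr}e)^2+2\mu\big(|e|^2-\xi(n:e)^2\big).$$

It is nonnegative, and it vanishes at some $e\neq0$ only if $\xi=1$ and $e$ is a multiple of $n$. Under (2.6) it is therefore positive on all nonzero matrices $b\odot\omega$. Plancherel's theorem gives (3.3). ∎

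Thus (2.6) is the classical condition that excludes localization into a band [14].

**LEMMA 3.2.** *Put $\Lambda(B)=\int_{S^2}a(\omega)(\omega\cdot B\omega)^{-3/2}d\omega$. The function*

$$\Psi(B)=\operatorname{tr}(AB)+2\log\Lambda(B)\tag{3.4}$$

*is strictly convex on the symmetric positive definite matrices and has a unique minimizer among them. This minimizer is characterized by*

$$A=\frac{3}{\Lambda(B)}\int_{S^2}\frac{a(\omega)\,\omega\otimes\omega}{(\omega\cdot B\omega)^{5/2}}\,d\omega,\tag{3.5}$$

*and it satisfies $\operatorname{tr}(AB)=3$.*

*Proof.* Along a segment with direction $B'\ne0$, the function $B\mapsto(\omega\cdot B\omega)^{-3/2}$ is strictly log-convex whenever $\omega\cdot B'\omega\ne0$. This holds for almost every $\omega$. By Hölder's inequality, $\log\Lambda$ is strictly convex.

Extend $\Psi$ to the positive semidefinite matrices by the same formula, allowing the value $+\infty$. It is lower semicontinuous by Fatou's lemma. It is coercive because $\Lambda(B)\ge c|B|^{-3/2}$ and $A$ is positive definite. Hence it has a minimizer $B$, and $\Lambda(B)<\infty$.

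Suppose that $B\omega_0=0$ for some $\omega_0\in S^2$. Then $\omega\cdot B\omega\le C|\omega-\omega_0|^2$, so Lemma 3.1 gives $\int a(\omega)(\omega\cdot B\omega)^{-5/2}d\omega=\infty$. By monotone convergence, $\Psi(B+sI)\to\Psi(B)$ and $\frac{d}{ds}\Psi(B+sI)\to-\infty$ as $s\downarrow0$. This contradicts minimality, so $B$ is positive definite.

Equation (3.5) says that $D\Psi(B)=0$. Its Frobenius product with $B$ gives $\operatorname{tr}(AB)=3$. ∎

From now on $B$ denotes this minimizer, and we put

$$|y|_B=(y\cdot B^{-1}y)^{1/2},\quad E=\{|y|_B<1\},\quad \kappa=\frac{\sigma_y}{\Lambda(B)\sqrt{\det B}},\quad \rho=\kappa\,(1-|y|_B^2)_+.\tag{3.6}$$

**THEOREM 3.3.** *The function $\rho$ solves (3.1). More precisely,*

$$\mathcal A\rho=\varphi\quad\text{in }\overline E,\qquad \mathcal A\rho-\varphi\ge\kappa\,a_{\min}\,(|y|_B^2-1)\quad\text{outside }E.$$

*The field $Z_0:=\mathcal M_0(\rho n)$ is continuous, and it is a quadratic polynomial in $E$.*

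*Proof.* Let $\chi(s)=1-3s^2$ for $|s|<1$, and $\chi(s)=0$ otherwise. For a smooth even function $b$ on $S^2$ define the bounded continuous function

$$F_b(z)=\int_{S^2}b(\omega)\,\chi(\omega\cdot z)\,d\omega.$$

Since $\omega\cdot z$ is uniformly distributed on $[-|z|,|z|]$, we have $F_1(z)=(1-|z|^2)_+$. Testing with a Schwartz function and using polar coordinates gives $\widehat{F_b}(k)=2\pi\,b(k)\,\hat\chi(|k|)\,|k|^{-2}$. Hence $\widehat{F_b}=b\,\widehat{F_1}$. With $z=B^{-1/2}y$ this yields

$$\mathcal A\rho(y)=\kappa\int_{S^2}a(B^{-1/2}\omega)\,\chi(\omega\cdot z)\,d\omega.\tag{3.7}$$

The same formula for the entries of the symbol of $\mathcal M_0$ proves the assertion on $Z_0$.

Now substitute $\omega=B^{1/2}\nu/|B^{1/2}\nu|$. The Jacobian on $S^2$ is $\sqrt{\det B}\,(\nu\cdot B\nu)^{-3/2}$. By (3.5) and (3.6), for every $y\in\mathbb R^3$,

$$\kappa\int_{S^2}a(B^{-1/2}\omega)\big(1-3(\omega\cdot z)^2\big)d\omega=\kappa\sqrt{\det B}\int_{S^2}\frac{a(\nu)}{(\nu\cdot B\nu)^{3/2}}\Big(1-\frac{3(\nu\cdot y)^2}{\nu\cdot B\nu}\Big)d\nu=\varphi(y).$$

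Subtracting this from (3.7), we obtain

$$\mathcal A\rho(y)-\varphi(y)=\kappa\int_{\{|\omega\cdot z|>1\}}a(B^{-1/2}\omega)\big(3(\omega\cdot z)^2-1\big)d\omega.$$

The right-hand side vanishes for $|z|\le1$. For $|z|>1$ it is at least

$$\frac{\kappa a_{\min}}{|z|}\int_1^{|z|}(3s^2-1)\,ds=\kappa a_{\min}(|z|^2-1).\qquad∎$$

## 4. The Plastic Zone near First Yield

We construct a plastic strain on an unknown perturbation of $\ell E$ that satisfies the flow law exactly and vanishes on the boundary of that set. We then verify the yield condition in the rest of the body. Constants may depend on the body, the material and the data, but not on $\ell$.

### 4.1. Localization and Function Spaces

**LEMMA 4.1.** *There is $R\ge3$ with the following property for all small $\ell>0$. If $0\le t\le1+\ell^2$, and if $q\in Q$ vanishes outside $2\ell E$ and satisfies $|q|\le2\kappa\ell^2$, then*

$$|\operatorname{dev}(t\sigma^{el}-\mathcal Mq)|<\sigma_y\quad\text{on }\overline\Omega\setminus R\ell E.$$

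*Proof.* Assumption 2.2 gives $\Sigma(x)\le\sigma_y-c_0|x|_B^2$ on $\overline\Omega$, with $c_0>0$. By (2.7) and the kernel bound, $|\mathcal Mq(x)|\le C_0\ell^2$ for $|x|_B\ge3\ell$. Outside $R\ell E$ the left-hand side is therefore at most $\sigma_y+\ell^2(\sigma_y+C_0-c_0R^2)$. Choose $R$ so that the bracket is negative. ∎

We fix $R$ and put $U=RE$. Let $X^k=C^{k,1/2}(\overline E)$, and let $X_0^k$ consist of the elements that vanish on $\partial E$. Let $Y^k$ be the space of functions on $U$ that are of class $C^{k,1/2}$ up to the boundary on each of $E$ and $U\setminus\overline E$. The same symbols are used for matrix fields. Products, and compositions with fixed $C^\infty$ outer functions, are smooth operations in these spaces.

We need the Schauder estimate for transmission problems.

**THEOREM 4.2.** *Let $k\ge1$. Let $\mathbb A$ be a symmetric fourth order tensor field that is constant in $E$ and constant outside $E$. Assume $\int\mathbb A\varepsilon(w):\varepsilon(w)\,dy\ge c\|\nabla w\|_{L_2}^2$ on $\dot H^1$, with $c>0$. If the matrix field $F\in Y^k$ vanishes outside $2E$, then the solution $w\in\dot H^1$ of $\operatorname{div}(\mathbb A\varepsilon(w)-F)=0$ satisfies $\|\nabla w\|_{Y^k}\le C\|F\|_{Y^k}$.*

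*Proof.* See [1, 16]. The theory of [1] applies after flattening the interface and reflecting one side, since coercivity implies the complementing condition. ∎

### 4.2. The Residual Stress of a Moving Zone

Fix an integer $m\ge2$ and a function $\vartheta\in C_c^\infty(]\frac12,\frac32[)$ with $\vartheta(1)=1$. For $\eta\in C^{m,1/2}(\partial E)$ put

$$V_\eta(y)=\vartheta(|y|_B)\,\eta(y/|y|_B)\,y,\qquad \Phi_\eta=\mathrm{id}+V_\eta.$$

For small $\eta$, the map $\Phi_\eta$ is a diffeomorphism of $\mathbb R^3$ and equals the identity outside $2E$. For a symmetric matrix field $P$ on $E$ define

$$T(\eta)P=\big[\mathcal M_0(P\circ\Phi_\eta^{-1})\big]\circ\Phi_\eta.$$

A change of variables of class $C^{m,1/2}$ normally controls the stress only in $Y^{m-1}$. The next lemma recovers the missing derivative when $P$ vanishes on $\partial E$.

**LEMMA 4.3.** *For $\eta$ near zero, $(\eta,P)\mapsto T(\eta)P$ is a $C^\infty$ map from $C^{m,1/2}(\partial E)\times X_0^m$ into $Y^m$. Its values are continuous across $\partial E$. Its derivative with respect to $\eta$ at $\eta=0$, in the direction $\dot\eta$, is*

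$$V_{\dot\eta}\cdot\nabla\mathcal M_0P-\mathcal M_0(V_{\dot\eta}\cdot\nabla P).\tag{4.1}$$

*Proof.* Write $\Phi=\Phi_\eta$, and first let $P\in X^{m-1}$. Let $w$ be the whole space displacement belonging to $P\circ\Phi^{-1}$, and put $G=\nabla(w\circ\Phi)$. Then $T(\eta)P=\mathbb C(P-G(\nabla\Phi)^{-1})$. Changing variables in the equilibrium equation gives $\operatorname{div}(\mathbb CG-F)=0$, where

$$F=(\mathbb CP)\operatorname{cof}\nabla\Phi+\mathcal L_\eta G,\qquad \mathcal L_\eta G=\mathbb CG-\big[\mathbb C(G(\nabla\Phi)^{-1})\big]\operatorname{cof}\nabla\Phi.$$

The operator $\mathcal L_\eta$ on $Y^{m-1}$ depends smoothly on $\eta$, its values vanish outside $2E$, and $\mathcal L_0=0$. Let $\mathcal S:F\mapsto\nabla w$ be the solution operator of Theorem 4.2 for $\mathbb A=\mathbb C$. The equation

$$G-\mathcal S\mathcal L_\eta G=\mathcal S\big((\mathbb CP)\operatorname{cof}\nabla\Phi\big)$$

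is solved in $Y^{m-1}$ by a Neumann series. This solution is the required $G$, since the transformed equilibrium equation has only one solution in $\dot H^1$. Hence $\eta\mapsto T(\eta)$ is smooth with values in the bounded operators from $X^{m-1}$ to $Y^{m-1}$.

Now let $P\in X_0^m$. Its extension by zero belongs to $H^1(\mathbb R^3)$. As $\mathcal M_0$ commutes with derivatives, $T(\eta)P$ belongs to $H^1(\mathbb R^3)$ and

$$\partial_j\big(T(\eta)P\big)=\sum_{i,k}\partial_j\Phi_i\;T(\eta)\Big[\big((\nabla\Phi)^{-1}\big)_{ki}\,\partial_kP\Big].$$

By the first part, the right-hand side depends smoothly on $(\eta,P)$ in $Y^{m-1}$. This proves smoothness in $Y^m$. An element of $Y^m\cap H^1(U)$ has no jump across $\partial E$.

Finally, $P$ and $\mathcal M_0P$ belong to $H^1(\mathbb R^3)$, so the difference quotients in $\eta$ converge to (4.1) in $L_2$. This identifies the derivative. ∎

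### 4.3. The Linearized Operator

**LEMMA 4.4.** *If (2.6) holds, then $\zeta\mapsto(\mathcal A\zeta)|_E$ is an isomorphism of $X^m$.*

*Proof.* The map is bounded by Theorem 4.2. Since $a\ge a_{\min}>0$, the Lax–Milgram theorem gives, for each $F\in X^m$, a unique $\zeta\in L_2(E)$ with $\mathcal A\zeta=F$ in $E$. It remains to prove that $\zeta\in X^m$.

Let $\varepsilon(w)=\mathcal P_0(\zeta n)$. Since $\mathbb Cn=2\mu n$, the equation for $\zeta$ reads

$$\zeta=\xi\,n:\varepsilon(w)+\frac{F}{2\mu+h}\quad\text{in }E.\tag{4.2}$$

Inserting this into the equilibrium equation gives

$$\operatorname{div}\big(\mathbb A\varepsilon(w)-\xi\,1_EF\,n\big)=0,\qquad\mathbb Ae=\mathbb Ce-2\mu\xi\,1_E\,(n:e)\,n.$$

The tensor $\mathbb A$ is coercive by (3.3). Theorem 4.2 gives $\nabla w\in Y^m$, and (4.2) gives $\zeta\in X^m$. ∎

The tensor $\mathbb A$ is the slant Newton stiffness of [11, (4.5), (4.10)] for the plastic zone $E$, the flow direction $n$, and $\beta_k=0$.

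### 4.4. Shape and Growth of the Plastic Zone

**THEOREM 4.5.** *Let Assumption 2.2 and (2.6) hold, and let $m\ge2$. Let $B$, $E$ and $\kappa$ be given by Lemma 3.2 and (3.6). There is $\delta_0>0$ such that Problem 2.1 has exactly one solution for $t=1+\delta$, $0<\delta\le\delta_0$. It has the following properties.*

(i) *There is a $C^\infty$ curve $\ell\mapsto\eta_\ell$ from $[0,\sqrt{\delta_0}]$ into $C^m(\partial E)$, with $\eta_0=0$, such that*

$$\Gamma^{ep}(t)=\big\{\sqrt\delta\,\big(1+\eta_{\sqrt\delta}(y)\big)\,y:\ y\in\partial E\big\}.$$

*The plastic zone is the strictly convex domain enclosed by this surface.*

(ii) *The fields $p$ and $\sigma$ are continuous, and they are of class $C^m$ up to the interface from either side. Uniformly in $\Omega$,*

$$p(x)=\kappa\,(\delta-x\cdot B^{-1}x)_+\,n+O(\delta^{3/2}).$$

(iii) *The zones $\Omega^p(t)$ increase with $t$. Uniformly in $\Omega^p(t)$,*

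$$\partial_t|p|=\kappa+O(\sqrt\delta)>0,\qquad \big|\partial_t(p/|p|)\big|\le C.$$

(iv) *The energy satisfies*

$$\bar J(u,p)=\bar J(tu^{el},0)-\frac{16\pi\,\sigma_y^2}{105\,\Lambda(B)}\,\delta^{7/2}+O(\delta^4).$$

*Proof.* **Step 1: equations on a fixed domain.** For $y$ and a symmetric matrix $Z$ in bounded sets, and for small $|\ell|$, define

$$S(\ell,y,Z)=\operatorname{dev}\big((1+\ell^2)\sigma^{el}(\ell y)-\ell^2Z\big),\qquad \mathcal N=\frac S{|S|},\qquad \mathcal G=\frac{|S|-\sigma_y}{\ell^2}.$$

The function $|S|$ is smooth, and (2.4) gives $|S|=\sigma_y+\ell^2(\varphi(y)-n:Z)+O(|\ell|^3)$. By Taylor's formula, $\mathcal N$ and $\mathcal G$ are smooth also at $\ell=0$, with

$$\mathcal N(0,y,Z)=n,\qquad\mathcal G(0,y,Z)=\varphi(y)-n:Z.\tag{4.3}$$

The unknowns are $\eta\in C^{m,1/2}(\partial E)$, a scalar function $r\in X_0^m$, and a symmetric matrix field $Z\in X^m$. Put $\Phi=\Phi_\eta$, $P=r\,\mathcal N(\ell,\Phi,Z)$, and

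$$\mathcal Z=T(\eta)P+\ell^3\int_EK\big(\ell\Phi(\cdot),\ell\Phi(y')\big)P(y')\det\nabla\Phi(y')\,dy'.$$

By Lemma 4.3, $\mathcal Z\in Y^m$ is continuous across $\partial E$ and depends smoothly on $(\ell,\eta,r,Z)$. For $\ell>0$, formula (2.7) shows that

$$p(x):=\ell^2P\big(\Phi^{-1}(x/\ell)\big)\quad\text{satisfies}\quad\mathcal Mp\big(\ell\Phi(y)\big)=\ell^2\mathcal Z(y),\quad y\in U.\tag{4.4}$$

We solve the system

$$Z-\mathcal Z|_E=0,\qquad hr-\mathcal G(\ell,\Phi,Z)=0\qquad\text{in }X^m\times X^m.\tag{4.5}$$

**Step 2: the implicit function theorem.** By Theorem 3.3 and (4.3), the triple $(\eta,r,Z)=(0,\rho,Z_0)$ solves (4.5) for $\ell=0$. For a variation $(\dot\eta,\dot r,\dot Z)$ put

$$\zeta=\dot r-V_{\dot\eta}\cdot\nabla\rho,\qquad W=\dot Z-V_{\dot\eta}\cdot\nabla Z_0\qquad\text{in }E.$$

Both $\rho$ and $Z_0$ are polynomials in $E$, and $\zeta=2\kappa\dot\eta$ on $\partial E$. Thus any pair $(\zeta,W)\in X^m\times X^m$ determines first $\dot\eta$, and then $\dot r\in X_0^m$ and $\dot Z$. The map $(\dot\eta,\dot r,\dot Z)\mapsto(\zeta,W)$ is therefore an isomorphism.

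By (4.1) and (4.3), the derivatives of the two left-hand sides of (4.5) are

$$W-\mathcal M_0(\zeta n)\qquad\text{and}\qquad h\zeta+n:W+V_{\dot\eta}\cdot\nabla(h\rho+n:Z_0-\varphi).$$

The last term vanishes in $E$ by Theorem 3.3. Setting the two expressions equal to $F_1$ and $F_2$ gives

$$W=F_1+\mathcal M_0(\zeta n),\qquad \mathcal A\zeta=F_2-n:F_1\qquad\text{in }E.$$

By Lemma 4.4 the derivative is invertible. We obtain a $C^\infty$ curve of solutions $(\eta_\ell,r_\ell,Z_\ell)$ of (4.5) through $(0,\rho,Z_0)$.

**Step 3: the optimality conditions.** For small $\ell>0$ define $p$ by (4.4), and $u$ and $\sigma$ by (2.2). Put $D=\ell\Phi(E)$.

The function $r_\ell-\rho$ vanishes on $\partial E$ and is $O(\ell)$ in $C^1(\overline E)$. Hence $r_\ell\ge\rho-C\ell(1-|y|_B)>0$ in $E$. In $D$, the field $p$ is therefore a positive multiple of $\operatorname{dev}\sigma=S$, and (4.5) gives $|S|=\sigma_y+h|p|$. Thus (2.3) holds in $D$.

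For $1\le|y|_B\le R$ put

$$\psi_\ell(y)=\mathcal G\big(\ell,\Phi(y),\mathcal Z(y)\big)=\ell^{-2}\big(|\operatorname{dev}\sigma(\ell\Phi(y))|-\sigma_y\big).$$

On this shell, $\psi_\ell=\psi_0+O(\ell)$ in $C^1$, where $\psi_0=\varphi-\mathcal A\rho$. Both functions vanish on $\partial E$, by (4.5) and the continuity of $\mathcal Z$. Theorem 3.3 now gives

$$\psi_\ell(y)\le-\kappa a_{\min}(|y|_B^2-1)+C\ell\,(|y|_B-1)<0\qquad\text{for }1<|y|_B\le R.$$

Outside $\ell U$ we apply Lemma 4.1. Altogether,

$$|\operatorname{dev}\sigma|<\sigma_y\quad\text{on }\overline\Omega\setminus\overline D.\tag{4.6}$$

Hence $(u,p)$ solves Problem 2.1, and $\Omega^p(t)=D$.

**Step 4: uniqueness.** Only $H=0$ needs an argument. The energy is convex, and strictly convex in $\varepsilon(v)-q$. Any other solution $(u',p')$ therefore has the same stress, and $w=u'-u\in V_0$ satisfies $\varepsilon(w)=p'-p$.

By (2.3) and (4.6), $\varepsilon(w)$ vanishes outside $\overline D$. Since $\Omega\setminus\overline D$ is connected and $w=0$ on $\Gamma_D$, also $w=0$ outside $D$. In $D$, the matrix $\varepsilon(w)$ is a scalar multiple of the trace-free matrix $\mathcal N=n+O(\ell)$. Inequality (3.3), with $\xi=1$, gives $c\|\nabla w\|_{L_2}^2\le C\ell^2\|\nabla w\|_{L_2}^2$. Hence $w=0$ for small $\ell$.

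**Step 5: the stated properties.** Assertions (i) and (ii) follow from the construction. In particular, a surface that is $C^2$-close to an ellipsoid is strictly convex.

For a $C^1$ function $F(\ell,y)$ and fixed $x=\ell y$,

$$\partial_t\big[\ell^2F(\ell,x/\ell)\big]=F-\tfrac12\,y\cdot\nabla_yF+\tfrac\ell2\,\partial_\ell F.\tag{4.7}$$

Take $F=r_\ell\circ\Phi^{-1}$. Since $\rho-\frac12y\cdot\nabla\rho=\kappa$ in $E$, we obtain $\partial_t|p|=\kappa+O(\ell)$ in the plastic zone. The continuous function $t\mapsto|p(t,x)|$ thus increases whenever it is positive, so the zones are nested. Taking $F=Z_\ell\circ\Phi^{-1}$ in (4.7) shows that $\partial_t\sigma$ is bounded in the plastic zone. There $p/|p|=\operatorname{dev}\sigma/|\operatorname{dev}\sigma|$ and $|\operatorname{dev}\sigma|\ge\sigma_y$. This proves (iii).

Finally, (2.2) and (2.3) give

$$\begin{aligned}\bar J(u,p)-\bar J(tu^{el},0)&=\int_\Omega\Big(\tfrac12\mathcal Mp:p-t\sigma^{el}:p+\sigma_y|p|+\tfrac h2|p|^2\Big)dx\\&=-\frac12\int_\Omega\big(\mathcal Mp:p+h|p|^2\big)dx=-\frac{\ell^7}2\int_E\rho\,\varphi\,dy+O(\ell^8).\end{aligned}$$

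Using $\operatorname{tr}(AB)=3$, we compute

$$\int_E\rho\,\varphi\,dy=\sigma_y\kappa\sqrt{\det B}\,\Big(\frac{8\pi}{15}-\frac{8\pi}{35}\Big)=\frac{32\pi\,\sigma_y^2}{105\,\Lambda(B)}.$$

This proves (iv). ∎

### 4.5. Pure Shear without Hardening

If (2.6) fails, the symbol has zeros and the argument above does not apply. We make no claim about the interface in this case. However, Lemma 3.2 still provides a nondegenerate ellipsoid, and this ellipsoid determines the leading term of the residual stress.

As usual in perfect plasticity [15], we define the stress by the dual problem. Call $\tau\in Q$ admissible if $|\operatorname{dev}\tau|\le\sigma_y$ and $\tau-t\sigma^{el}$ is $L_2$-orthogonal to $\varepsilon(V_0)$. The stress $\sigma$ is the admissible field closest to $t\sigma^{el}$ in the norm $\|\cdot\|_{\mathbb C^{-1}}$. By (2.2) and (2.3), it equals the stress of any solution of Problem 2.1.

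**THEOREM 4.6.** *Let Assumption 2.2 hold, with $H=0$ and $\det n=0$. For small $\delta>0$ the stress $\sigma$ exists, and*

$$\big\|\sigma-t\sigma^{el}+\delta Z_0(\cdot/\sqrt\delta)\big\|_{L_2(\Omega)}\le C\delta^2.$$

*The $L_2(\Omega)$-norm of $\delta Z_0(\cdot/\sqrt\delta)$ is of exact order $\delta^{7/4}$.*

*Proof.* Let $s^2=\ell^2+C_1\ell^3$, with $C_1>0$ to be chosen, and let $\ell$ be so small that $s\le2\ell$. Put

$$p'(x)=s^2\rho(x/s)N^{el}(x),\qquad\sigma'=t\sigma^{el}-\mathcal Mp'.$$

The field $\rho(y)(N^{el}(sy)-n)$ has fixed compact support and Lipschitz norm $O(s)$. Its image under $\mathcal M_0$ is therefore $O(s)$ in $L_\infty$ and in $L_2$. By (2.7), the difference $\mathcal Mp'-s^2Z_0(\cdot/s)$ is $O(\ell^3)$ in $L_\infty(\Omega)$ and $O(\ell^{9/2})$ in $L_2(\Omega)$.

Consequently, on $sU$, both $|\operatorname{dev}\sigma'|$ and $N^{el}:\sigma'$ have the form

$$\sigma_y+s^2(\varphi-\mathcal A\rho)(x/s)-C_1\ell^3\Sigma(x)+O(\ell^3),\tag{4.8}$$

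where the last constant does not depend on $C_1$. Fix $C_1$ large. Theorem 3.3 and Lemma 4.1, applied with $s$ in place of $\ell$, show that $\sigma'$ is admissible. The admissible set is closed and convex, so $\sigma$ exists.

The variational inequality for $\sigma$, and the orthogonality of $\sigma'-\sigma$ to $\mathcal Pp'$, give

$$\|\sigma'-\sigma\|_{\mathbb C^{-1}}^2\le\int_\Omega\mathbb C^{-1}(\sigma'-t\sigma^{el}):(\sigma'-\sigma)\,dx=\int_\Omega p':(\sigma-\sigma')\,dx\le\int_{sE}|p'|\,(\sigma_y-N^{el}:\sigma')\,dx.$$

Since $\mathcal A\rho=\varphi$ in $E$ and $\|p'\|_{L_1}=O(\ell^5)$, formula (4.8) bounds this by $C\ell^8$. Moreover, $s^2\rho(\cdot/s)-\ell^2\rho(\cdot/\ell)$ is $O(\ell^{9/2})$ in $L_2$, and hence so is $s^2Z_0(\cdot/s)-\ell^2Z_0(\cdot/\ell)$. This proves the estimate. The last assertion follows by scaling, since $a>0$ almost everywhere and thus $Z_0\ne0$. ∎

## 5. Consequences for the Computation

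In this section Assumption 2.2 and (2.6) hold, and $t=1+\delta$ with $0<\delta\le\delta_0$.

### 5.1. The Elastic Prediction and the First Slant Newton Step

The elastic solution predicts the plastic zone $\tilde\Omega^p(t)=\{t\Sigma>\sigma_y\}$. By Lemma 4.1 with $q=0$, this set lies in $\ell U$. After rescaling, its indicator function converges pointwise, off the limiting boundary, to that of

$$\tilde E=\{y:\ y\cdot Ay<1\}.$$

**COROLLARY 5.1.** *As $\delta\to0$,*

$$\frac{|\Omega^p(t)|}{|\tilde\Omega^p(t)|}\to\sqrt{\det(AB)}\le1.$$

*If $B\ne A^{-1}$, the inequality is strict, and for small $\delta$ neither zone contains the other.*

*Proof.* By Theorem 4.5, the limit is $|E|/|\tilde E|=\sqrt{\det(AB)}$. By Lemma 3.2, the eigenvalues of $B^{1/2}AB^{1/2}$ have arithmetic mean one. Their product is therefore at most one, with equality only if $B=A^{-1}$. Otherwise one eigenvalue is larger than one and another is smaller, so each ellipsoid contains a point outside the closure of the other. ∎

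**THEOREM 5.2.** *Let $H>0$. Let $v^1$ result from one step of the slant Newton method [11, (4.4)] started at $v^0=tu^{el}$. Then*

$$\lim_{\delta\to0}\frac{\|\varepsilon(v^1-u)\|_{\mathbb C}}{\|\varepsilon(v^0-u)\|_{\mathbb C}}=\frac{\|\mathcal P_0((\zeta-\rho)n)\|_{\mathbb C}}{\|\mathcal P_0(\rho n)\|_{\mathbb C}},$$

*where $\zeta\in L_2(\tilde E)$ is the unique solution of $\mathcal A\zeta=\varphi$ in $\tilde E$. The limit is zero if and only if $B=A^{-1}$.*

*Proof.* With $\beta=1-\sigma_y/(t\Sigma)$, the slanting function [11, (4.10)] at $v^0$ is

$$\tilde p^oe=\xi\,1_{\tilde\Omega^p(t)}\big(\beta\operatorname{dev}e+(1-\beta)(N^{el}:e)N^{el}\big).$$

The Newton equation says that $\varepsilon(v^1-v^0)=\mathcal Pq$, where

$$q=\tilde p(\varepsilon(v^0))+\tilde p^o\,\mathcal Pq.\tag{5.1}$$

The right-hand side is a contraction in $\|\cdot\|_{\mathbb C}$ with constant $\xi<1$.

Rescale (5.1) by $q(x)=\ell^2\hat q(x/\ell)$ to an equation in $L_2(U)$. By (2.1), its first term converges uniformly to $\varphi_+n/(2\mu+h)$. The coefficient $\tilde p^o$ converges boundedly and almost everywhere to $e\mapsto\xi1_{\tilde E}(n:e)n$. By (2.7), the rescaled projection differs from $\mathcal P_0$ by $O(\ell^{3/2})$ as a map from $L_2(U)$ to $L_2(\ell^{-1}\Omega)$. The fixed points therefore converge in $L_2$ to the fixed point of the limiting contraction. As in (4.2), that fixed point is $\zeta n$.

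By (2.2), $\varepsilon(v^1-u)=\mathcal P(q-p)$ and $\varepsilon(v^0-u)=-\mathcal Pp$. The quadratic form $F\mapsto\|\mathcal P_0(Fn)\|_{\mathbb C}^2$ has the symbol

$$2\mu+h-a(\omega)\ge2\mu(2-\theta)|n\omega|^2,$$

which is positive almost everywhere. Thus the limiting denominator is positive, and Theorem 4.5(ii) gives the stated limit. It vanishes exactly when $\zeta=\rho$.

If $E=\tilde E$, then $\zeta=\rho$ by Theorem 3.3. Conversely, $\zeta=\rho$ forces $E\subset\tilde E$, and hence $B=A^{-1}$ by the proof of Corollary 5.1. ∎

### 5.2. One Time Step and Many Time Steps

Let $0=t_0<t_1<\dots<t_L=t$ be any subdivision of the loading. Start from $p_0=0$ and $\gamma_0=0$. In step $k$, solve Problem 2.1 with the load factor $t_k$ and with the integrand replaced by

$$\sigma_y|q-p_{k-1}|+\frac h2\big(\gamma_{k-1}+|q-p_{k-1}|\big)^2.$$

Denote the plastic strain and the stress by $p_k$ and $\sigma_k$, and put $\gamma_k=\gamma_{k-1}+|p_k-p_{k-1}|$. This is the scheme of [11, Problem 2.3], with the hardening parameter $\alpha_k=\sigma_yH\gamma_k$.

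**THEOREM 5.3.** *Let $H>0$, and let $p$ and $\sigma$ belong to the single step with load factor $t=1+\delta$. With a constant independent of the subdivision,*

$$\|\sigma_L-\sigma\|_{L_2(\Omega)}+\big\|\gamma_L-|p|\big\|_{L_2(\Omega)}\le C\delta^{11/4}.$$

*The $L_2$-norms of $p$ and $\sigma-t\sigma^{el}$ are of exact order $\delta^{7/4}$.*

*Proof.* The last assertion follows from Theorem 4.5(ii) and (2.7), since $a-h>0$ almost everywhere.

Let $\bar p_k$ and $\bar\sigma_k$ belong to the single step with load factor $t_k$. They are purely elastic if $t_k\le1$. Write $\bar p_k=\bar\gamma_kN_k$, with $\bar\gamma_k=|\bar p_k|$ and $N_k=0$ outside the plastic zone. Let $\Delta$ denote backward differences in $k$.

The optimality conditions of the incremental problem are $\sigma_k=t_k\sigma^{el}-\mathcal Mp_k$ and

$$|\operatorname{dev}\sigma_k|\le\sigma_y+h\gamma_k,\qquad\sigma_k:\Delta p_k=(\sigma_y+h\gamma_k)\Delta\gamma_k.$$

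Theorem 4.5(iii) gives $\Delta\bar\gamma_k\ge0$. Comparison with (2.3) therefore yields

$$\begin{aligned}(\sigma_k-\bar\sigma_k):\Delta p_k&\ge h(\gamma_k-\bar\gamma_k)\,\Delta\gamma_k,\\(\sigma_k-\bar\sigma_k):N_k\,\Delta\bar\gamma_k&\le h(\gamma_k-\bar\gamma_k)\,\Delta\bar\gamma_k.\end{aligned}$$

Put $d_k=p_k-\bar p_k$, $c_k=\gamma_k-\bar\gamma_k$ and $b_k=\bar\gamma_{k-1}(N_k-N_{k-1})$. Then $\sigma_k-\bar\sigma_k=-\mathcal Md_k$ and $\Delta p_k-N_k\Delta\bar\gamma_k=\Delta d_k+b_k$. Subtracting the two inequalities and integrating, we obtain

$$\int_\Omega\big(\mathcal Md_k:\Delta d_k+h\,c_k\Delta c_k\big)dx\le-\int_\Omega\mathcal Md_k:b_k\,dx.$$

Let $e_k^2=\|d_k-\mathcal Pd_k\|_{\mathbb C}^2+h\|c_k\|_{L_2}^2$. The Cauchy–Schwarz inequality gives $e_k\le e_{k-1}+\|b_k\|_{\mathbb C}$, and $e_0=0$.

If $t_{k-1}\le1$, then $b_k=0$. Otherwise, each point of $\Omega^p(t_{k-1})$ remains plastic on $[t_{k-1},t_k]$. Theorem 4.5(ii) and (iii) then give $\|b_k\|_{\mathbb C}\le C\delta^{7/4}(t_k-t_{k-1})$. These steps have total length at most $\delta$, so $e_L\le C\delta^{11/4}$. ∎

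## 6. Example

Let $n=\operatorname{diag}(n_1,n_2,n_3)$ be any trace-free diagonal matrix with $|n|=1$. Put

$$d_{ij}=\frac{\mu}{\lambda+\mu}\,n_j-n_i,\qquad w_i(x)=x_i\Big(\frac{d_{ii}}3x_i^2+\sum_{j\ne i}d_{ij}x_j^2\Big).$$

Then $\partial_iw_i=\sum_jd_{ij}x_j^2$, and

$$\Delta w_i=-6n_ix_i,\qquad\partial_i\operatorname{div}w=\frac{6\mu}{\lambda+\mu}\,n_ix_i,\qquad n:\varepsilon(w)=-|x|^2.$$

Hence $u^{el}(x)=\frac{\sigma_y}{2\mu}(nx+w(x))$ solves the Lamé system with $f=0$, and

$$\Sigma(x)=\sigma_y\big(1-|x|^2+O(|x|^4)\big).$$

Take for $\Omega$ a sufficiently small ball around the origin, and prescribe $u_D=u^{el}$ on its boundary. Assumption 2.2 then holds with $A=I$, so the elastic trial stress predicts an asymptotically spherical plastic zone.

By (3.5), $B=I$ would require $\int a(\omega)\,\omega\otimes\omega\,d\omega$ to be a multiple of the identity. The moments

$$\int_{S^2}|n\omega|^2\,\omega\otimes\omega\,d\omega=\frac{I+2n^2}{15},\qquad\int_{S^2}(\omega\cdot n\omega)^2\,\omega\otimes\omega\,d\omega=\frac{2I+8n^2}{105}$$

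give

$$\operatorname{dev}\int_{S^2}a(\omega)\,\omega\otimes\omega\,d\omega=\frac{8\mu\,(2\theta-7)}{105}\,\operatorname{dev}(n^2).$$

This is nonzero, because $\theta<2$ and three nonzero real numbers of equal modulus cannot sum to zero. Thus $B\ne A^{-1}$ for every choice of $n$, $\lambda$, $\mu$ and $H$.

Under (2.6), the plastic zone in this example therefore starts as a nonspherical ellipsoid. It reaches outside the predicted ball, although its volume is smaller. If $H>0$, the error reduction factor of the first slant Newton step stays away from zero as $\delta\to0$.
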